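# Exact local minimax estimation of the innovation density in smooth nondegenerate autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much is lost in density estimation because the innovations of a nonlinear autoregressive model with $q$ unknown parameters are not observed. The model is assumed smooth, geometrically mixing and nondegenerate; in particular, it has no intercept. The innovation density ranges over a Hölder ball of exponent $\lambda\in(0,1]$, in a slowly shrinking neighborhood of a smooth positive density. In the supremum norm, the exact minimax error in probability equals that for observed innovations multiplied by $\max\{1,q(1/2-\lambda)\}^{\lambda/(2\lambda+1)}$. At a fixed point and for $\lambda<1/2$, even one unknown $\sqrt n$-estimable parameter slows the rate from $n^{-\lambda/(2\lambda+1)}$ to $(n^{-1}\log n)^{\lambda/(2\lambda+1)}$, and we find the exact constant. The upper bounds use a new estimator of the parameter. For bounded densities, without any smoothness, its residuals give the oracle order of uniform stochastic error at bandwidths down to $n^{-1}\log n$.

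Key words: density estimation; exact minimax constant; nonlinear autoregressive model; oracle property.
AMS subject classifications: 62G07, 62G20, 62M10.
Running headline: Minimax estimation of innovation density.

## 1 Introduction

This paper determines how accurately the innovation density of a nonlinear autoregressive model can be estimated. The model is

$$X_t=m(\mathbf X_{t-1};\theta)+e_t,\qquad \mathbf X_{t-1}=(X_{t-1},\dots,X_{t-p}).\tag{1.1}$$

Here $m$ is known and $\theta$ is an unknown point of an open set $\Theta\subset\mathbb R^q$. The innovations $e_t$ are iid with unknown density $f$, and each is independent of the past of the process. We observe $X_{-p+1},\dots,X_n$, with $p$ and $q$ fixed.

For a trial value $\vartheta$, a kernel $K$ and a bandwidth $b$, put

$$e_t(\vartheta)=X_t-m(\mathbf X_{t-1};\vartheta),\qquad \hat f_b(u;\vartheta)=\frac1n\sum_{t=1}^nK_b(e_t(\vartheta)-u),$$

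where $K_b(u)=b^{-1}K(u/b)$. The choice $\vartheta=\theta$ gives the oracle estimator, which uses the true innovations. Liebscher (1999), Müller et al. (2005) and Kato (2009) gave conditions under which little changes when $\theta$ is estimated. Efromovich (2005) obtained an oracle property with sharp constants for integrated squared error in nonparametric regression. Such results suggest that a finite-dimensional parameter costs nothing in this problem.

Kato (2009), who treated the supremum distance on the whole line, confirmed this principle under two restrictions. The bandwidth must be of larger order than $n^{-1/2}$. The Hölder exponent $\lambda$ of $f$ must be at least $1/2$, and larger than $1/2$ for pointwise asymptotic normality. The two restrictions have a common source. Residuals are in error by about $n^{-1/2}$, and the optimal bandwidth, about $n^{-1/(2\lambda+1)}$, is smaller than this when $\lambda<1/2$. It remained unclear whether the obstacle lies in the proof, in the estimator or in the problem itself.

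Our main purpose is to settle this question. We consider smooth, geometrically mixing models satisfying nondegeneracy conditions that exclude an intercept. We work locally around a smooth positive density. Theorem 2.2 gives the exact minimax errors, with the following consequences.

1. At a fixed point, the principle is false for every $\lambda<1/2$ and every $q\ge1$. No estimator attains the oracle rate, and the loss is exactly of order $(\log n)^{\lambda/(2\lambda+1)}$.
2. In the supremum norm, the oracle rate is attainable for every $\lambda\in(0,1]$. The oracle constant is attainable if and only if $q(1/2-\lambda)\le1$. Otherwise the effective sample size is divided by $q(1/2-\lambda)$. Thus two parameters are always free, but three need not be.

The usual residuals can miss even these rates by a power of $n$ (Proposition 2.2). Theorem 2.1 repairs this with an estimator of $\theta$ that automatically becomes as accurate as the roughness of $f$ requires.

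Several ingredients of the proofs are classical. The extremal kernel and the constant for directly observed data are due to Korostelev (1993), Donoho (1994) and Korostelev & Nussbaum (1999). Lower bounds based on many nearly orthogonal alternatives are standard. They produce a logarithm in pointwise adaptation (Lepski, 1990) and in single-index models (Lepski & Serdyukova, 2014), whereas our nuisance parameter is uniformly $\sqrt n$-estimable. Our estimator of $\theta$ is related in spirit to that of Compton & Schramm (2026), who adapt to an unknown noise law in linear regression by inverting tests on residuals. To our knowledge two steps are new. The first is an inequality, derived from the Choquet–Deny theorem, that converts a consistency check on residuals into a bound for the density. The second shows that the searches over locations and over parameters cost the maximum, and not the sum, of their entropies.

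Section 2 states the results and three applications. Section 3 checks the conditions in examples, and Section 4 contains the proofs.

We write $I(\cdot)$ for an indicator, $a\wedge b$ and $a\vee b$ for minimum and maximum, and $a_+=a\vee0$. Inequalities between vectors are coordinatewise. The modulus of continuity of $F$ is $\omega(F,\delta)=\sup_{|u-u'|\le\delta}|F(u)-F(u')|$, and $\Sigma(\lambda,L)$ is the set of functions with $\omega(F,\delta)\le L\delta^\lambda$ for all $\delta$. The constants $c,C>0$ may change from line to line. "With high probability" means with probability tending to one.

## 2 Main results

### 2.1 Convergence rate

Fix $\theta_0\in\Theta$ and a bounded density $f_0$ with mean zero and finite fourth moment. Fix $\zeta_n\to0$ with $\zeta_n\ge1/\log n$; the convergence may be arbitrarily slow. Let $\mathcal V_n$ be the set of pairs $(\theta,f)$, with $f$ a density, such that

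$$\|\theta-\theta_0\|\le\zeta_n,\quad\|f-f_0\|_\infty\le\zeta_n,\quad\int uf(u)du=0,\quad\int u^4f(u)du\le1+\int u^4f_0(u)du.$$

Let $\mathcal P_n$ be a subset of $\mathcal V_n$ containing $(\theta_0,f_0)$. A single fixed model corresponds to $\mathcal P_n=\{(\theta_0,f_0)\}$. The subscript $0$ refers to $(\theta_0,f_0)$, the vector $\mathbf X$ has the law of $\mathbf X_0$, and $\dot m=\partial m/\partial\vartheta$. The following conditions are to hold uniformly over $\mathcal P_n$ for large $n$.

**(A1)** The process is stationary, with $\beta$-mixing coefficients $\beta(j)\le Ce^{-cj}$. The density $\pi_{\theta,f}$ of $\mathbf X$ tends to $\pi_0$ in $L_1$ as $n\to\infty$.

**(A2)** The function $m$ is twice continuously differentiable on $\mathbb R^p\times\Theta$. For $\vartheta$ in a ball $B\subset\Theta$ centered at $\theta_0$, we have $\|\dot m(\mathbf x;\vartheta)\|\le M(\mathbf x)$, where $\mathrm E[M^2(\mathbf X)]\le C$.

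**(A3)** For every $v\ne0$, the gradient of $\mathbf x\mapsto v\cdot\dot m(\mathbf x;\theta_0)$ is nonzero Lebesgue almost everywhere.

**(A4)** A preliminary estimator $\hat\theta$ satisfies $\|\hat\theta-\theta\|\le r_n:=n^{-1/2}\log n$ with high probability.

**(A5)** The kernel $K$ is a Hölder continuous density supported in $[-1,1]$.

If $m$ is real analytic, (A3) says that no nontrivial linear combination of the components of $\dot m$ is constant, so that there is no hidden intercept.

Condition (A4) can always be met under (A1)–(A3). Take a bounded box $Q$ with $\mathrm P_0(\mathbf X\in Q)>0$ and put $w(\mathbf x)=\dot m(\mathbf x;\theta_0)I(\mathbf x\in Q)$. On a small fixed ball around $\theta_0$, the Jacobian of $\vartheta\mapsto n^{-1}\sum_tw(\mathbf X_{t-1})e_t(\vartheta)$ is, with high probability, uniformly close to a fixed negative definite matrix. A minimizer of the norm of this map on the ball is therefore within $C\|n^{-1}\sum_tw(\mathbf X_{t-1})e_t\|=O_p(n^{-1/2})$ of $\theta$.

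We now define our estimator of $\theta$. Put

$$f_b(u)=\int K_b(y-u)f(y)dy,\qquad\sigma_b=\sqrt{\frac{\log n}{nb}},\qquad\mathcal B_n=\left[\frac{\log n}{n},\frac1{(\log n)^3}\right].$$

Let $\mathcal X_n=(\log n)^{-1}\mathbb Z^p\cap[-\log n,\log n]^p$. Let $H_n$ be the empirical distribution function of $\mathbf X_0,\dots,\mathbf X_{n-1}$, and let $\hat B$ be the closed ball of radius $r_n$ around $\hat\theta$. Define

$$\begin{aligned}T_b(\vartheta)={}&\sup_{u\in\mathbb R,\ \vartheta'\in\hat B}\Big|\hat f_b(u;\vartheta')-\frac1n\sum_{t=1}^n\hat f_b\big(u+e_t(\vartheta)-e_t(\vartheta');\vartheta\big)\Big|\\&+\sup_{u\in\mathbb R,\ \mathbf x\in\mathcal X_n}\Big|\frac1n\sum_{t=1}^n\{I(\mathbf X_{t-1}\le\mathbf x)-H_n(\mathbf x)\}K_b(e_t(\vartheta)-u)\Big|.\end{aligned}$$

The first term checks that every other residual density is the appropriately blurred version of the one at $\vartheta$. The second checks that the residuals at $\vartheta$ are independent of the past. Let $\tilde\theta$ be a measurable minimizer of $\sup_{b\in\mathcal B_n}T_b(\vartheta)/\sigma_b$ over $\hat B$. If $\hat B\not\subset\Theta$, put $\tilde\theta=\hat\theta$.

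**Theorem 2.1.** *Assume (A1)–(A5). There is a constant $C_0$ such that, with high probability uniformly over $\mathcal P_n$, the following hold for all $b\in\mathcal B_n$:*

$$\omega(f_b,\|\tilde\theta-\theta\|)\le C_0\sigma_b,\tag{2.1}$$

$$\|\hat f_b(\cdot;\tilde\theta)-f_b\|_\infty+\|\hat f_b(\cdot;\tilde\theta)-\hat f_b(\cdot;\theta)\|_\infty\le C_0\sigma_b.\tag{2.2}$$

Compared with Theorem 2.1 of Kato (2009), we assume more about $m$ and use a particular estimator of $\theta$. In return, $f$ need not be continuous, and the bandwidth may be almost as small as $1/n$. If $f\in\Sigma(\lambda,L)$, the bandwidth $(n^{-1}\log n)^{1/(2\lambda+1)}$ gives the oracle uniform rate for every $\lambda\in(0,1]$.

### 2.2 Exact minimax error

Fix $\lambda\in(0,1]$ and $L>0$, and take

$$\mathcal P_n=\{(\theta,f)\in\mathcal V_n:f\in\Sigma(\lambda,L)\}.\tag{2.3}$$

We add two conditions.

**(A6)** The density $f_0$ is positive and continuously differentiable, $\int f_0'^2/f_0<\infty$, and $f_0\in\Sigma(\lambda,L_0)$ for some $L_0<L$.

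**(A7)** As $\tau\downarrow0$, uniformly over distinct $\vartheta,\vartheta'\in B$, large $n$ and $\mathcal P_n$,

$$\mathrm P\big(|m(\mathbf X;\vartheta)-m(\mathbf X;\vartheta')|\le\tau\|\vartheta-\vartheta'\|\big)=o(1/\log\tau^{-1}).$$

We call $\psi_n$ the *exact minimax error* for a loss $\ell$ if there is an estimator $f_n^*$ such that, for every $\epsilon>0$,

$$\sup_{\mathcal P_n}\mathrm P\{\ell(f_n^*,f)>(1+\epsilon)\psi_n\}\to0,\qquad\liminf_{n\to\infty}\inf_{\check f}\sup_{\mathcal P_n}\mathrm P\{\ell(\check f,f)>(1-\epsilon)\psi_n\}\ge\frac12.$$

The infimum is over all estimators. This determines $\psi_n$ up to a factor $1+o(1)$. Put

$$\psi_n(z)=L^{1/(2\lambda+1)}\left\{\frac{(\lambda+1)\,z\log n}{2\lambda^2n}\right\}^{\lambda/(2\lambda+1)},\qquad d=q\left(\frac12-\lambda\right)_+.$$

**Theorem 2.2.** *Assume (A1)–(A4), (A6) and (A7) for the class (2.3).*

*(a) The exact minimax error for the loss $\|\check f-f\|_\infty$ is $\psi_n\big((1\vee d)\|f_0\|_\infty\big)$.*

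*(b) If $\lambda<1/2$, then for each $u_0\in\mathbb R$ the exact minimax error for the loss $|\check f(u_0)-f(u_0)|$ is $\psi_n\big(d\,f_0(u_0)\big)$.*

With observed innovations, the error in (a) is $\psi_n(\|f_0\|_\infty)$, the local form of the Korostelev–Nussbaum constant. The rate in (b) is then $n^{-\lambda/(2\lambda+1)}$, without a logarithm.

The idea of the proof is as follows. A bump of width $h\approx n^{-1/(2\lambda+1)}$ is visible in the residuals only if $\vartheta$ is within $O(h)$ of $\theta$. There are about $h^{-d}$ distinguishable values of $\vartheta$ within $n^{-1/2}$ of $\theta$, and the bump can hide among them. This gives (b). In (a) there are also $h^{-1}$ possible locations, which suggests $1+d$ in place of $1\vee d$. However, the densities that are hardest for the oracle have many bumps, and many strong bumps reveal $\theta$. The two difficulties cannot occur at full strength together.

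**Remark 2.1.** The estimator $f_n^*$ is constructed in Section 4.2. It uses $\lambda$, $L$ and the value $\|f_0\|_\infty$ or $f_0(u_0)$, none of which enters the criterion defining $\tilde\theta$. Both estimators involve exhaustive searches, and we make no claim about their finite-sample performance.

### 2.3 Applications

First, $\tilde\theta$ exploits a singularity of $f$ without knowing its presence, position or type.

**Proposition 2.1.** *Assume (A1)–(A5) for a fixed model $(\theta_0,f_0)$.*

*(a) If $f_0$ has unequal one-sided limits at some point, then $\tilde\theta-\theta_0=O_p(n^{-1}\log n)$.*

*(b) If $f_0(u_0+y)-f_0(u_0)=\{c_1+o(1)\}|y|^\lambda$ as $y\to0$, for some $u_0$, $c_1\neq0$ and $0<\lambda<1/2$, then $\tilde\theta-\theta_0=O_p\{(n^{-1}\log n)^{1/(2\lambda+1)}\}$.*

Up to logarithms, these are the classical rates for a location parameter when the density is known (Ibragimov & Has'minskii, 1981).

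Second, an estimator such as least squares cannot replace $\tilde\theta$.

**Proposition 2.2.** *Assume (A1)–(A5) for a fixed model. Suppose that $f_0(u_0)-f_0(u)\ge c(|u-u_0|^\lambda\wedge1)$ for all $u$, where $0<\lambda<1/2$. Suppose also that $\sqrt n(\hat\theta-\theta_0)$ has a limit law with no atom at zero. Then for every $\gamma_n=o(n^{-\lambda/2})$, with high probability,*

$$f_0(u_0)-\hat f_b(u_0;\hat\theta)>\gamma_n\quad\text{for all }b\in[n^{-1/(2\lambda+1)},(\log n)^{-3}].$$

Third, uniformly valid confidence intervals pay the logarithm even at the smooth density $f_0$.

**Proposition 2.3.** *Under the conditions of Theorem 2.2 (b), let $J_n$ be intervals computed from the data with $\liminf_n\inf_{\mathcal P_n}\mathrm P(f(u_0)\in J_n)\ge1-\alpha$. Then, for every $\epsilon>0$,*

$$\liminf_{n\to\infty}\mathrm P_0\big\{|J_n|\ge2(1-\epsilon)\psi_n(d\,f_0(u_0))\big\}\ge1-2\alpha.$$

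## 3 Examples

Let $f_0$ be positive and continuous. In the first two examples $m$ is a stable linear function plus a bounded function. Hence there are a norm $|\cdot|_*$ and $\gamma<1$ such that

$$|\mathbf X_t|_*\le\gamma|\mathbf X_{t-1}|_*+C(1+|e_t|)$$

for all $\theta$ near $\theta_0$. This is a uniform drift condition, and it bounds the stationary fourth moments. The $p$-step transition density is a product of values of $f$. For large $n$ it is therefore bounded below on any fixed compact set, uniformly over $\mathcal V_n$.

By the quantitative Harris theorem (Hairer & Mattingly, 2011), the $j$-step law started at $\mathbf x$ is within $C(1+\|\mathbf x\|)e^{-cj}$ of the stationary law in total variation, uniformly over $\mathcal V_n$. This gives the mixing bound. For fixed $j$ and $\mathbf x$, the $j$-step law converges to that under $(\theta_0,f_0)$ by Scheffé's lemma. Hence the stationary densities converge, and (A1) holds.

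**Example 3.1** (Linear AR model). Let $m(\mathbf x;\vartheta)=\vartheta\cdot\mathbf x$ with $\theta_0$ causal, so that $q=p$. Conditions (A2) and (A3) are immediate. For a unit vector $v$, write $v\cdot\mathbf X_t=\sum_{j\ge0}c_je_{t-j}$. The vector $(c_0,\dots,c_{p-1})$ is a unit triangular transform of $v$, so $\max_j|c_j|\ge c$. Thus $v\cdot\mathbf X$ has a uniformly bounded density, which gives (A7). Under (A6), the oracle constant in the supremum norm is attainable exactly when $\lambda\ge1/2-1/p$.

**Example 3.2** (EXPAR model). Let $m(x;\vartheta)=(\vartheta_1+\vartheta_2e^{-\vartheta_3x^2})x$, with $|\theta_{01}|<1$, $\theta_{02}\ne0$ and $\theta_{03}>0$. Condition (A2) holds with $M(x)=C(1+|x|)$. Condition (A3) holds because $1$, $x$, $xe^{-\theta_{03}x^2}$ and $x^3e^{-\theta_{03}x^2}$ are analytic and linearly independent.

For (A7), write $m(x;\vartheta)-m(x;\vartheta')=\|\vartheta-\vartheta'\|xP(x^2)$. Here $P$ is a sum of at most three exponentials with bounded exponents, and $\sup_{[0,1]}|P|\ge c$ if $B$ is small. For a measurable subset $E$ of an interval $J$, the inequality of Nazarov (1994) gives

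$$\sup_J|P|\le e^{C|J|}(C|J|/|E|)^2\sup_E|P|.$$

Take $J=[0,(\log\tau^{-1})^{2/3}]$. For small $\tau$, the set $E=\{z\in J:|P(z)|\le\sqrt\tau\}$ then has measure at most $\tau^{1/5}$. The event in (A7) requires $|X|\le\sqrt\tau$, $X^2\in E$ or $X^2\notin J$. Since $X$ has a bounded density and a bounded fourth moment, its probability is $O\{(\log\tau^{-1})^{-4/3}\}$. Under (A6), the oracle constant is attainable exactly when $\lambda\ge1/6$.

**Example 3.3** (Models that are not covered). With a free intercept, (A3) fails. A shift of $f$ is then identified only through the constraint on its mean. Log transformed ARCH models contain such an intercept. Threshold models violate (A2) and (A3). Our theorems make no assertion about these models.

## 4 Proofs

To prove a statement uniformly over $\mathcal P_n$, we fix an arbitrary sequence $(\theta,f)\in\mathcal P_n$ and pass to subsequences when convenient. Put

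$$\Delta(\mathbf x;\vartheta)=m(\mathbf x;\vartheta)-m(\mathbf x;\theta),\qquad\Delta_t(\vartheta)=\Delta(\mathbf X_{t-1};\vartheta),\qquad V(\mathbf x)=\dot m(\mathbf x;\theta_0).$$

Then $e_t(\vartheta)=e_t-\Delta_t(\vartheta)$ and $|\Delta(\mathbf x;\vartheta)|\le M(\mathbf x)\|\vartheta-\theta\|$. Expectations are computed with $\vartheta$ held fixed, and $\mathrm E_{t-1}$ is conditional on the process up to time $t-1$.

We use the inequality of Freedman (1975). If a martingale sum $Z$ has increments bounded by $\Gamma$ and predictable variation $\langle Z\rangle$, then

$$\mathrm P(|Z|>x,\ \langle Z\rangle\le y)\le2\exp\left\{-\frac{x^2}{2(y+\Gamma x)}\right\}.\tag{4.1}$$

### 4.1 Proof of Theorem 2.1

**Lemma 4.1.** *Consider at most $n^C$ nonrandom functions $\phi$ on $\mathbb R^p$, each bounded by 1, and a nonrandom set $J$ of at least $n/\log n$ consecutive integers in $[1,n]$. With high probability, all the averages $|J|^{-1}\sum_{t\in J}\phi(\mathbf X_{t-1})$ are within $n^{-1/2}\log^2n$ of their expectations.*

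*Proof.* Cut $J$ into blocks of length $\lceil C_1\log n\rceil$; an incomplete block is negligible. The odd blocks can be replaced by independent ones at a total variation cost of at most $n\beta(\lceil C_1\log n\rceil-p)$ (Yu, 1994), and so can the even blocks. This cost tends to zero for large $C_1$. Hoeffding's inequality then bounds each deviation probability by $Ce^{-c\log^2n}$. □

**Lemma 4.2.** *Suppose that $0<\delta=\|\vartheta-\theta\|\to0$ and $(\vartheta-\theta)/\delta\to v$. Then the law of $\Delta(\mathbf X;\vartheta)/\delta$ converges in total variation to the $\mathrm P_0$-law of $v\cdot V(\mathbf X)$, which has a density.*

*Proof.* By (A2), $\phi_n=\Delta(\cdot;\vartheta)/\delta$ converges to $\phi=v\cdot V$ locally uniformly, together with its gradient. By (A1), we may replace $\pi_{\theta,f}$ by $\pi_0$. By (A3), we may approximate $\pi_0$ in $L_1$ by a finite combination of indicators of closed boxes, on each of which some partial derivative of $\phi$ does not vanish.

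On such a box, fix the other coordinates. For large $n$, both $\phi_n$ and $\phi$ are strictly monotone in the remaining one. The images of Lebesgue measure have densities $1/|\phi_n'\circ\phi_n^{-1}|$ on their ranges. These converge almost everywhere, and so in $L_1$ by Scheffé's lemma. Integrating over the other coordinates finishes the proof. □

The next lemma is the key step.

**Lemma 4.3.** *There is a constant $C$ such that the following holds for all large $n$, all $(\theta,f)\in\mathcal P_n$, all $\vartheta$ with $\delta=\|\vartheta-\theta\|\le2r_n$ and all bounded Borel functions $F$. If $\Delta=\Delta(\mathbf X;\vartheta)$ and $\Delta'$ is an independent copy of $\Delta$, then*

$$\omega(F,\delta)\le C\sup_u\big|F(u)-\mathrm EF(u+\Delta-\Delta')\big|+C\sup_{u,\ \mathbf x\in\mathcal X_n}\big|\mathrm{Cov}\{I(\mathbf X\le\mathbf x),F(u+\Delta)\}\big|.$$

*Proof.* Suppose not. Along a subsequence, both suprema are then $o\{\omega(F,\delta)\}$ and $(\vartheta-\theta)/\delta\to v$. Choose $u_n$ so that

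$$F_n(y)=\{F(u_n+\delta y)-F(u_n)\}/\omega(F,\delta)$$

satisfies $\sup_{|y|\le1}|F_n(y)|\ge1/2$. Note that $F_n(0)=0$ and $|F_n(y+z)-F_n(y)|\le1+|z|$.

Let $Y=v\cdot V(\mathbf X)$ under $\mathrm P_0$, and let $\nu$ be the density of the difference of two independent copies of $Y$. By Lemma 4.2, the law of $(\Delta-\Delta')/\delta$ converges to $\nu$ in total variation. Second moments are bounded, so the convergence also holds with the weight $1+|z|$. The bound on the first supremum now gives $\|F_n-F_n*\nu\|_\infty\to0$.

The functions $F_n*\nu$ are equicontinuous, because

$$|F_n*\nu(y+s)-F_n*\nu(y)|\le\int(1+|z|)\,|\nu(z-s)-\nu(z)|\,dz.$$

Thus a subsequence of $F_n$ converges locally uniformly to a continuous nonconstant function $F_\infty$. The limit obeys the same increment bound and satisfies $F_\infty=F_\infty*\nu$.

By the theorem of Choquet & Deny (1960), a bounded continuous function that is invariant under convolution with a probability density is constant. Apply this to $F_\infty(\cdot+z)-F_\infty(\cdot)$ for each $z$. It follows that $F_\infty$ is linear, with nonzero slope.

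We may pass to the limit in the covariances, by (A1) and the bound $|F_n(\Delta/\delta)|\le1+M(\mathbf X)$. This gives $\mathrm{Cov}_0\{I(\mathbf X\le\mathbf x),Y\}=0$ for every $\mathbf x\in\mathbb R^p$. Hence $Y$ is almost surely constant, contradicting Lemma 4.2. □

*Proof of Theorem 2.1.* Let $w$ range over the constant 1 and the functions $I(\cdot\le\mathbf x)$, $\mathbf x\in\mathcal X_n$. We claim that, with high probability, for all such $w$, all $b\in\mathcal B_n$, all $u\in\mathbb R$ and all $\|\vartheta-\theta\|\le2r_n$,

$$\Big|\frac1n\sum_tw(\mathbf X_{t-1})\{K_b(e_t(\vartheta)-u)-f_b(u+\Delta_t(\vartheta))\}\Big|\le C\sigma_b,\tag{4.2}$$

$$\Big|\frac1n\sum_tw(\mathbf X_{t-1})f_b(u\pm\Delta_t(\vartheta))-\mathrm E[w(\mathbf X)f_b(u\pm\Delta(\mathbf X;\vartheta))]\Big|\le C\sigma_b.\tag{4.3}$$

With high probability, $|e_t|\vee M(\mathbf X_{t-1})\le n$ for all $t\le n$. For $|u|>4n$, the kernel terms then vanish, and the other terms are $O(1/n)$ by Chebyshev's inequality. For $|u|\le4n$, all terms are Hölder continuous in $(b,u,\vartheta)$ with constants polynomial in $n$. It therefore suffices to consider a grid of polynomial size.

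The sum in (4.2) is a martingale whose increments and predictable variation are at most $C/(nb)$, so (4.1) proves (4.2). Lemma 4.1 proves (4.3), since $n^{-1/2}\log^2n\le\sigma_b$. It also gives $|H_n(\mathbf x)-\mathrm P(\mathbf X\le\mathbf x)|\le\sigma_b$ on $\mathcal X_n$.

Work on these events and on $\{\theta\in\hat B\}$. By (4.2), $T_b(\theta)\le C\sigma_b$ for all $b$. Hence $T_b(\tilde\theta)\le C\sigma_b$ for all $b$.

Take $\vartheta'=\theta$ in the first term of $T_b(\tilde\theta)$, and write $\Delta=\Delta(\mathbf X;\tilde\theta)$. By (4.2) and (4.3), $\hat f_b(u;\theta)=f_b(u)+O(\sigma_b)$ and $\hat f_b(u;\tilde\theta)=\mathrm Ef_b(u+\Delta)+O(\sigma_b)$, uniformly in $u$. A further use of (4.3), with the minus sign, gives

$$\sup_u|f_b(u)-\mathrm Ef_b(u+\Delta-\Delta')|\le C\sigma_b.$$

In the same way, the second term of $T_b(\tilde\theta)$ shows that the covariances in Lemma 4.3, with $F=f_b$, are $O(\sigma_b)$. That lemma gives (2.1). Finally,

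$$|\mathrm Ef_b(u+\Delta)-f_b(u)|\le\{1+\mathrm EM(\mathbf X)\}\,\omega(f_b,\|\tilde\theta-\theta\|),$$

which gives (2.2). □

### 4.2 Proof of Theorem 2.2: upper bounds

We treat both parts together. In (a), put $\kappa=\|f_0\|_\infty$ and $a_1=1/(2\lambda+1)$. In (b), put $\kappa=f_0(u_0)$ and $a_1=0$. In both, put

$$a_2=\frac d{2\lambda+1},\qquad a=a_1\vee a_2,\qquad\psi=\psi_n((2\lambda+1)a\kappa),\qquad h=(\psi/L)^{1/\lambda}.$$

Thus $\psi$ is the asserted error. Let $k(y)=(1-|y|^\lambda)_+$ and $K=k/\int k$; this kernel satisfies (A5). Direct integration gives

$$\frac{nh\psi^2\|k\|_2^2}{2\kappa}=a\log n,\qquad\|k\|_2\|K\|_2=\frac{2\lambda}{2\lambda+1},\qquad\|f_h-f\|_\infty\le\frac\psi{2\lambda+1}.\tag{4.4}$$

Fix $\epsilon\in(0,1)$ and $A\ge4$. Constants other than $C_0$ may now depend on them. Put $G=K_h-K_{Ah}$ and $g=f_h-f_{Ah}$. Theorem 2.1 takes care of $f_{Ah}$, so the task is to estimate $g$. We have

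$$\|g\|_\infty\le C\psi,\qquad g\in\Sigma(\lambda,2L),\qquad\Big|\int_Jg\Big|\le C\psi h\ \text{ for every bounded interval }J.\tag{4.5}$$

For the last bound, note that $G_1(y)=\int_{-\infty}^yG$ is odd, bounded by 1 and supported in $[-Ah,Ah]$. A primitive of $g$ is therefore $-\int G_1(y)\{f(u+y)-f(u)\}dy$, which is $O(\psi h)$.

Define thresholds by

$$s_0^2=\frac{2a\kappa\|G\|_2^2\log n}n,\qquad s_j=(1+j\epsilon)s_0.$$

By (4.4), $s_0\asymp\psi$ and $s_0\le(1+A^{-1/2})\,2\lambda\psi/(2\lambda+1)$.

**Step 1.** (The estimator) Put $h'=h/\log n$, $N=\lceil\log^2n\rceil$, $n_1=\lceil n/\sqrt{\log n}\rceil$ and $n_0=n-n_1$. Let $\mathcal U=h'\mathbb Z\cap[-n,n]$ in (a), and $\mathcal U=\{u_0\}$ in (b). Let $\mathcal T$ consist of the points of $h'\mathbb Z^q\cap\Theta$ within $r_n+h$ of $\hat\theta$. Define

$$S(u,\vartheta)=\frac1{n_0}\sum_{t=1}^{n_0}G(e_t(\vartheta)-u),$$

$$D(u,\vartheta)=\max_{\mathbf x\in\mathcal X_n,\ |j|\le N}\Big|\frac1{n_1}\sum_{t=n_0+1}^n\{I(\mathbf X_{t-1}\le\mathbf x)-\bar H(\mathbf x)\}G(e_t(\vartheta)-u-jh')\Big|.$$

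Here $j$ is an integer, and $\bar H$ is the empirical distribution function of $\mathbf X_{n_0},\dots,\mathbf X_{n-1}$.

Call $u\in\mathcal U$ an *exceedance* of $\vartheta$ if $|S(u,\vartheta)|>s_2$. Call it *confirmed* if it is among the $N$ leftmost exceedances of $\vartheta$ and $D(u,\vartheta)\le\psi/\log\log n$. Define $\hat g$ on $\mathcal U$ as follows.

- *Rule 1.* If some $\vartheta\in\mathcal T$ has $N$ confirmed exceedances, take the lexicographically first such $\vartheta$ and put $\hat g=S(\cdot,\vartheta)$.
- *Rule 2.* Otherwise put $\hat g=\hat g^+-\hat g^-$. Here $\hat g^\pm(u)$ is the maximum of $\{\pm S(u,\vartheta)-s_2\}_+$ over those $\vartheta\in\mathcal T$ for which $u$ is a confirmed exceedance. An empty maximum is zero.

Put $f_n^*=\hat f_{Ah}(\cdot;\tilde\theta)+\hat g$ on $\mathcal U$. In (a), extend it to $[-n,n]$ by its value at a nearest grid point, and by zero elsewhere. We shall prove that, with high probability,

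$$\max_{u\in\mathcal U}|\hat g(u)-g(u)|\le s_4.\tag{4.6}$$

Let $\mathcal T^*$ be the nonrandom set of lattice points within $2r_n+h$ of $\theta$, and let $\theta^*$ be a lattice point nearest to $\theta$. Then $|\mathcal T^*|\le n^{a_2+o(1)}$, and $\theta^*\in\mathcal T\subset\mathcal T^*$ with high probability. Put

$$\mu(u,\vartheta)=\mathrm Eg(u+\Delta(\mathbf X;\vartheta)),\qquad Z(u,\vartheta)=S(u,\vartheta)-\frac1{n_0}\sum_{t=1}^{n_0}g(u+\Delta_t(\vartheta)).$$

Each $Z(u,\vartheta)$ is a martingale sum. By Lemma 4.1 and (4.5), with high probability and uniformly on $\mathcal U\times\mathcal T^*$,

$$S=\mu+Z+o(\psi),\qquad|\mu(u,\vartheta)-g(u)|\le C\|\vartheta-\theta\|^\lambda.\tag{4.7}$$

**Step 2.** (Distant parameters see no signal) There is a constant $R$ such that, for large $n$,

$$\sup_u|\mu(u,\vartheta)|\le\epsilon s_0/2\quad\text{if }\vartheta\in\mathcal T^*\text{ and }\|\vartheta-\theta\|>Rh.\tag{4.8}$$

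Otherwise the bound fails along a subsequence on which $\delta=\|\vartheta-\theta\|$ satisfies $\delta/h\to\infty$ and Lemma 4.2 applies. Approximate the limit density in that lemma within $\eta$ in $L_1$ by a step function. By (4.5),

$$\sup_u|\mu(u,\vartheta)|\le C\psi\{\eta+o(1)\}+C_\eta\psi h/\delta.$$

For small $\eta$ this is a contradiction.

Call $\vartheta\in\mathcal T^*$ *near* if $\|\vartheta-\theta\|\le Rh$, and *far* otherwise. There are $O(\log^qn)$ near points, and $\theta^*$ is one of them.

**Step 3.** (Confirmation) With high probability, the following statements hold, uniformly in the pairs concerned.

- (C1) The $N$ leftmost exceedances of $\theta^*$, or all of them if there are fewer, are confirmed.
- (C2) If $u$ is a confirmed exceedance of a near $\vartheta$, then $\mu(u,\vartheta)=g(u)+o(\psi)$. If also $|\mu(u,\vartheta)|>\epsilon s_0/2$, then $\|\vartheta-\theta\|=o(h)$.

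The $N$ leftmost exceedances of the near points are determined by the data up to time $n_0$. Given those data, the corresponding statistics $D$ involve only $(\log n)^{O(1)}$ martingales, with weights $1$ or $I(\mathbf X_{t-1}\le\mathbf x)$. Their increments and variations are at most $C/(n_1h)$, and $n_1h\psi^2\asymp\sqrt{\log n}$. By (4.1), all of them are at most $\psi/(\log\log n)^2$ with high probability.

Apply Lemma 4.1 to $\bar H$ and to the compensators at all grid points. For the pairs in question we obtain

$$D(u,\vartheta)=\max_{\mathbf x,j}\big|\mathrm{Cov}\{I(\mathbf X\le\mathbf x),\ g(u+jh'+\Delta(\mathbf X;\vartheta))\}\big|+o\Big(\frac\psi{\log\log n}\Big).$$

At $\theta^*$ the maximum is $O(h'^\lambda)=O\{\psi(\log n)^{-\lambda}\}$. This proves (C1).

For (C2), consider any nonrandom sequence of pairs with $\vartheta$ near and the maximum at most $2\psi/\log\log n$. By (4.5), along a subsequence, $g(u+h\,\cdot)/\psi$ converges locally uniformly to a bounded continuous function $\chi$ with a bounded primitive. We may also assume that $(\vartheta-\theta)/h\to v$. In the limit,

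$$\mathrm{Cov}_0\{I(\mathbf X\le\mathbf x),\ \chi(y+v\cdot V(\mathbf X))\}=0\quad\text{for all }\mathbf x\text{ and }y.$$

Since $f_0>0$, we have $\pi_0>0$. Hence, for each $y$, the continuous function $\mathbf x\mapsto\chi(y+v\cdot V(\mathbf x))$ is constant. If $v\ne0$, the range of $v\cdot V$ is a nondegenerate interval by (A3). Then $\chi$ is constant, and it is zero because its primitive is bounded.

So either $v=0$ or $\chi\equiv0$. In both cases $\mu(u,\vartheta)/\psi$ and $g(u)/\psi$ have the same limit $\chi(0)$. If this limit is nonzero, then $v=0$. This proves (C2).

**Step 4.** (Noise) Put $\rho(u)=f_0(u)/\kappa$, so that $\rho\le1$ on $\mathcal U$. The event $\Omega_n=\{n_0^{-1}\sum_{t\le n_0}M(\mathbf X_{t-1})\le\log\log n\}$ has high probability. On it,

$$\langle Z(u,\vartheta)\rangle\le\frac{\|G\|_2^2}{n_0}\Big\{f(u)+L(Ah)^\lambda+\frac L{n_0}\sum_{t\le n_0}|\Delta_t(\vartheta)|^\lambda\Big\}=\frac{\|G\|_2^2}n\{f_0(u)+o(1)\}.$$

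The increments are $O(1/(nh))$ and $\|G\|_2^2\asymp1/h$. So (4.1) gives, uniformly for $0\le x\le C\psi$,

$$\mathrm P(|Z(u,\vartheta)|>x,\ \Omega_n)\le2n^{-ax^2/[s_0^2\{\rho(u)+o(1)\}]}.\tag{4.9}$$

In (a), let $\mathcal U_0$ be the part of $\mathcal U$ in a sufficiently large fixed interval. In (b), let $\mathcal U_0=\mathcal U$. Then $|\mathcal U_0|\le n^{a_1+o(1)}$, and $\rho$ is bounded away from zero on $\mathcal U_0$. With high probability:

- (N1) $|Z(u,\vartheta)|\le\epsilon s_0$ for all $u\in\mathcal U\setminus\mathcal U_0$ and all $\vartheta\in\mathcal T^*$.
- (N2) $|Z(u,\vartheta)|\le s_1$ for all $u\in\mathcal U$ and all near $\vartheta$.
- (N3) For each $\vartheta\in\mathcal T^*$, fewer than $N$ points $u\in\mathcal U$ have $|Z(u,\vartheta)|>s_1$.

The uniformly continuous density $f_0$ vanishes at infinity, so (4.9) and a union bound give (N1). They also give (N2), because $(1+\epsilon)^2a>a_1$.

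Statement (N3) is trivial in (b). In (a), fix an integer $l>1/\epsilon$. Any $N$ points of $\mathcal U_0$ include $l$ points $u_1,\dots,u_l$ that are more than $2Ah$ apart. The functions $G(\cdot-u_i)$ have disjoint supports. For any signs, $\sum_i\pm Z(u_i,\vartheta)$ therefore has variation at most $\{1+o(1)\}l\kappa\|G\|_2^2/n$. By (4.1), it exceeds $ls_1$ with probability at most $n^{-l(1+\epsilon)^2a+o(1)}$. There are at most $n^{a_2+la_1+o(1)}$ choices of parameter, points and signs. Together with (N1), this proves (N3).

**Step 5.** (Rule 1) Suppose that Rule 1 selects $\vartheta$. By (N3), one of its confirmed exceedances has $|Z(u,\vartheta)|\le s_1$. By (4.7), $|\mu(u,\vartheta)|>\epsilon s_0/2$ at this point. Then $\vartheta$ is near by (4.8), and $\|\vartheta-\theta\|=o(h)$ by (C2). Now (4.7) and (N2) give $\max_{\mathcal U}|\hat g-g|\le s_1+o(\psi)$. So (4.6) holds whenever Rule 1 is used.

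**Step 6.** (Many strong points force Rule 1) Define the nonrandom quantities

$$z(u)=(s_4-|g(u)|)_+,\qquad\Lambda_n=\sum_{u\in\mathcal U_0}n^{-az(u)^2/\{s_0^2\rho(u)\}}.$$

After passing to a subsequence, either $\Lambda_n\ge n^c$ for some $c>0$, or $\Lambda_n\le n^{o(1)}$. We show that in the first case Rule 1 is used with high probability.

Let $n'$ be an independent Poisson variable with mean $n_0$, and put $S^\circ(u)=n_0^{-1}\sum_{t=1}^{n'}G(e_t-u)$. We claim that

$$\max_{u\in\mathcal U_0}|S(u,\theta^*)-S^\circ(u)|=o_p(\psi).\tag{4.10}$$

Since $\|G(\cdot-y)-G\|_2^2\le C|y|/h^2$, the martingale $Z(u,\theta^*)-Z(u,\theta)$ has variation $o(1/(nh))$ on $\Omega_n$. The two compensators differ by $o(\psi)$ there. So (4.1) allows us to replace $\theta^*$ by $\theta$. Next, $|n'-n_0|\le n^{2/3}$ with high probability. Given such an $n'$, (4.1) bounds $\max_u|S(u,\theta)-S^\circ(u)|$ with high probability by

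$$Cn^{-1}\big\{n^{2/3}\psi+(n^{2/3}h^{-1}\log n)^{1/2}+h^{-1}\log n\big\}=o(\psi).$$

This proves (4.10).

For $|\tau|\le C\psi^{-1}\log n$ we have $\|\tau G/n_0\|_\infty\to0$. Hence, uniformly on $\mathcal U_0$,

$$\log\mathrm Ee^{\tau\{S^\circ(u)-g(u)\}}=n_0\int\Big(e^{\tau G(y)/n_0}-1-\frac{\tau G(y)}{n_0}\Big)f(u+y)dy=\{1+o(1)\}\frac{\tau^2s_0^2\rho(u)}{4a\log n}.$$

Apply the Gärtner–Ellis lower bound (Dembo & Zeitouni, 1998, Theorem 2.3.6), with speed $\log n$, along arbitrary sequences of points. Uniformly on $\mathcal U_0$, it gives

$$\mathrm P(|S^\circ(u)|>s_4)\ge n^{-az(u)^2/\{s_0^2\rho(u)\}-o(1)}.$$

Split $\mathcal U_0$ into $O(\log n)$ classes, each consisting of points more than $2Ah$ apart. Within a class, the variables $S^\circ(u)$ are independent. If $\Lambda_n\ge n^c$, the above probabilities sum to at least $n^{c/2}$ over some class. By Chebyshev's inequality and (4.10), $\theta^*$ has at least $N$ exceedances with high probability. By (C1), Rule 1 is used.

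**Step 7.** (Rule 2) It remains to treat the case $\Lambda_n\le n^{o(1)}$. Then, with high probability:

- (N4) $|Z(u,\vartheta)|\le s_1+z(u)$ for all $u\in\mathcal U$ and $\vartheta\in\mathcal T^*$.
- (N5) $|Z(u,\theta^*)|\le\epsilon s_0$ for all $u\in\mathcal U$ with $|g(u)|\ge s_4$.

Outside $\mathcal U_0$, both follow from (N1). On $\mathcal U_0$, use (4.9) and the inequality $(s_1+z)^2/\rho\ge s_1^2+z^2/\rho$. They bound the probability that (N4) fails on $\Omega_n$ by

$$n^{a_2-(1+\epsilon)^2a+o(1)}\Lambda_n\to0.$$

Statement (N5) follows from (4.9), since at most $\Lambda_n$ points of $\mathcal U_0$ have $|g(u)|\ge s_4$.

Suppose that Rule 2 is used, and fix $u\in\mathcal U$. By symmetry, assume that $g(u)\ge0$. For far $\vartheta$, (4.7), (4.8) and (N4) give $|S(u,\vartheta)|\le s_2+z(u)$. If $u$ is a confirmed exceedance of a near $\vartheta$, then (C2) and (N2) give $|S(u,\vartheta)-g(u)|\le s_2$. Consequently,

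$$\hat g^-(u)\le z(u),\qquad\hat g^+(u)\le g(u)\vee z(u).$$

The second bound gives $\hat g(u)-g(u)\le s_4$. If $g(u)<s_4$, the first gives $g(u)-\hat g(u)\le g(u)+z(u)=s_4$.

If $g(u)\ge s_4$, then $\hat g^-(u)=0$. Also, (N5) and (4.7) give $S(u,\theta^*)>g(u)-2\epsilon s_0\ge s_2$. Since Rule 1 was not used, (C1) shows that $\theta^*$ has fewer than $N$ exceedances and that all are confirmed. Hence $\hat g^+(u)\ge g(u)-s_4$. This completes the proof of (4.6).

**Step 8.** (Conclusion) By (2.2), (4.4) and (4.6), with high probability,

$$\max_{\mathcal U}|f_n^*-f|\le C_0A^{-1/2}\sigma_h+(1+4\epsilon)(1+A^{-1/2})\frac{2\lambda\psi}{2\lambda+1}+\frac\psi{2\lambda+1}.$$

In (a), the extension to $[-n,n]$ adds at most $Lh'^\lambda=o(\psi)$. For $|u|>n$, Hölder continuity and the moment bound give $f(u)^{1+1/\lambda}\le Cn^{-2}$, so that $f(u)=o(\psi)$.

The ratio $\sigma_h/\psi$ is a constant that does not depend on $A$ or $\epsilon$. Letting $\epsilon\to0$ and $A\to\infty$ sufficiently slowly with $n$ proves both upper bounds. □

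### 4.3 Proof of Theorem 2.2: lower bounds

We keep the notation $\kappa,a,\psi,h,k$. In (a), let $u_0$ be a maximizer of $f_0$. If $d>1$, the lower bound in (a) follows from that in (b) at this point. So it suffices to treat (b), and (a) with $d\le1$.

**Step 1.** (Perturbations) Fix $\epsilon\in(0,1)$. Choose $A\ge2^{1/\lambda}\vee(2/\epsilon)$ such that $(1-\epsilon)(1+A^{-1/2})^2<1$, and put

$$\varphi(y)=(1-\epsilon)\psi\{k(y/h)-A^{-1}k(y/(Ah))\}.$$

This function is even, has integral zero and vanishes outside $[-Ah,Ah]$. It belongs to $\Sigma(\lambda,(1-\epsilon/2)L)$ and satisfies $\|\varphi\|_\infty\le(1-\epsilon)\psi$ and $\varphi(0)>(1-2\epsilon)\psi$. By (4.4),

$$\limsup_{n\to\infty}\frac{n\|\varphi\|_2^2}{2\kappa\log n}<(1-\epsilon)a.\tag{4.11}$$

Consider $f_0+\sum_j\pm\varphi(\cdot-u_j)$, where the centers $u_j$ are at least $3Ah$ apart and within $1/\log n$ of $u_0$. The sum still belongs to $\Sigma(\lambda,(1-\epsilon/2)L)$, because the gaps between supports are at least $2^{1/\lambda}h$.

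On a small fixed neighborhood of $u_0$, the Hölder constant of $f_0$ is at most $\epsilon L/2$. For $\lambda<1$ this follows from continuous differentiability, and for $\lambda=1$ from $f_0'(u_0)=0$. For pairs of points at distance bounded away from zero, we use $L_0<L$ and $\psi\to0$. Thus, for large $n$, all these functions are densities in $\Sigma(\lambda,L)$ that meet the constraints defining $\mathcal V_n$.

**Step 2.** (Mixtures for part (b)) Put $f_\pm=f_0\pm\varphi(\cdot-u_0)$, $r=n^{-1/2}/\log n$ and $\eta=\epsilon a/(5q)$. Let $\mathcal S$ consist of the points of $\theta_0+hn^\eta\mathbb Z^q$ within $r$ of $\theta_0$. Then $|\mathcal S|=n^{(1-\epsilon/5)a+o(1)}$. We shall prove that, for each sign,

$$\Big\|\frac1{|\mathcal S|}\sum_{\vartheta\in\mathcal S}\mathrm P_{\vartheta,f_\pm}-\mathrm P_0\Big\|_{\rm TV}\to0.\tag{4.12}$$

Since $f_+(u_0)-f_-(u_0)>2(1-2\epsilon)\psi$ and $\epsilon$ is arbitrary, this gives the lower bound in (b).

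Here $\Delta$ and $e_t$ are defined relative to $\theta_0$. Put $E_n=\{\mathbf x:rM(\mathbf x)\le(\log n)^{-1/2}\}$. Let $\mathrm Q_\vartheta$ have initial density $\pi_0$, and let the conditional density of $e_t$ under it, given the past with $\mathbf X_{t-1}=\mathbf x$, be

$$f_0(y)\pm I(\mathbf x\in E_n)\,\varphi(y-u_0-\Delta(\mathbf x;\vartheta)).$$

Under $\mathrm P_{\vartheta,f_\pm}$ the corresponding density is $f_\pm(y-\Delta(\mathbf x;\vartheta))$.

For $\mathbf x\in E_n$, these two densities are at least $f_0(y)/2$ and $f_0(y-\Delta)/2$, respectively, and their difference is $f_0(y)-f_0(y-\Delta)$. Their squared Hellinger distance is therefore at most

$$2\int\big\{\sqrt{f_0(y)}-\sqrt{f_0(y-\Delta)}\big\}^2dy\le Cr^2M^2(\mathbf x),$$

by (A6). For $\mathbf x\notin E_n$, it is at most $2\le2r^2M^2(\mathbf x)\log n$. The sum of these squared distances along the sample path thus has $\mathrm P_{\vartheta,f_\pm}$-expectation $O(1/\log n)$.

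If two laws have the same initial distribution and this sum tends to zero in probability under one of them, their total variation distance tends to zero (Kabanov et al., 1986). Our initial distributions differ by $o(1)$, by (A1). Hence

$$\max_{\vartheta\in\mathcal S}\|\mathrm P_{\vartheta,f_\pm}-\mathrm Q_\vartheta\|_{\rm TV}\to0.\tag{4.13}$$

**Step 3.** (Truncated second moment) The likelihood ratio of $\mathrm Q_\vartheta$ to $\mathrm P_0$ is

$$W_\vartheta=\prod_{t=1}^n\{1+\xi_t(\vartheta)\},\qquad\xi_t(\vartheta)=\pm I(\mathbf X_{t-1}\in E_n)\frac{\varphi(e_t-u_0-\Delta_t(\vartheta))}{f_0(e_t)}.$$

Under $\mathrm P_0$, we have $|\xi_t|\le C\psi$ and $\mathrm E_{t-1}\xi_t=0$. By (4.11), $\mathrm E_{t-1}\xi_t^2\le2(1-\epsilon)an^{-1}\log n$ for large $n$. With $\tau=\epsilon/4$, a Taylor expansion gives $\mathrm E_0W_\vartheta^{1+\tau}\le n^{\tau(1+\tau)(1-\epsilon)a+o(1)}$. By Markov's inequality, uniformly over $\mathcal S$,

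$$\mathrm Q_\vartheta\big(W_\vartheta>n^{(1-\epsilon/2)a}\big)\le n^{-\tau(1-\epsilon/2)a}\,\mathrm E_0W_\vartheta^{1+\tau}\to0.\tag{4.14}$$

For distinct $\vartheta,\vartheta'\in\mathcal S$, put $c_t=\mathrm E_{t-1}[\xi_t(\vartheta)\xi_t(\vartheta')]$, computed under $\mathrm P_0$. Then

$$|c_t|\le\frac{C\log n}n\,I\big(|\Delta_t(\vartheta)-\Delta_t(\vartheta')|\le2Ah\big).$$

Since $\|\vartheta-\vartheta'\|\ge hn^\eta$, (A7) shows that the indicator has expectation $o(1/\log n)$, uniformly over $\mathcal P_n$. By Lemma 4.1, there is a sequence $\gamma_n\to0$ such that the event

$$\Omega_n'=\Big\{\sum_t|c_t|\le\gamma_n\text{ for all distinct }\vartheta,\vartheta'\in\mathcal S\Big\}$$

has high probability uniformly over $\mathcal P_n$. By (4.13), the same holds under the laws $\mathrm Q_\vartheta$.

The variable $W_\vartheta W_{\vartheta'}/\prod_t(1+c_t)$ is the final value of a nonnegative $\mathrm P_0$-martingale with mean one. Hence $\mathrm E_0[W_\vartheta W_{\vartheta'}I(\Omega_n')]\le e^{\gamma_n}$. Define

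$$\tilde W=\frac{I(\Omega_n')}{|\mathcal S|}\sum_{\vartheta\in\mathcal S}W_\vartheta\,I\big(W_\vartheta\le n^{(1-\epsilon/2)a}\big).$$

By (4.14), $\mathrm E_0\tilde W\to1$. Separating diagonal and off-diagonal terms gives

$$\mathrm E_0\tilde W^2\le n^{(1-\epsilon/2)a}/|\mathcal S|+e^{\gamma_n}\to1.$$

So $\tilde W\to1$ in $L_2(\mathrm P_0)$. The untruncated average of the $W_\vartheta$ dominates $\tilde W$ and has mean one, so it tends to one in $L_1(\mathrm P_0)$. With (4.13), this proves (4.12).

**Step 4.** (Part (a) with $d\le1$) This is the argument of Korostelev & Nussbaum (1999), adapted to our class. Fix $\theta=\theta_0$. Take $n^{a+o(1)}$ centers as in Step 1, and give the perturbations independent uniform signs. An estimator with uniform error at most $(1-2\epsilon)\psi$ determines all the signs. By (A1), we may replace the initial density by $\pi_0$. The informative part of the data is then the iid sample $e_1,\dots,e_n$.

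Let $N_j$ be the number of innovations in $J_j=[u_j-Ah,u_j+Ah]$, and put $p_j=\int_{J_j}f_0$. The law of these counts does not depend on the signs. With high probability, $N_j=\{1+o(1)\}np_j$ for all $j$. Given the counts, the signs are tested in independent experiments. The $j$th has $N_j$ observations from one of the densities $\phi_\pm=\{f_0\pm\varphi(\cdot-u_j)\}/p_j$ on $J_j$.

Its Bayes error is

$$\frac12\Big(\int\sqrt{\phi_+\phi_-}\Big)^{N_j}\,\mathrm E_*e^{-|Y_j|/2}.$$

Here $Y_j$ is the log likelihood ratio, and $\mathrm E_*$ refers to sampling from the density proportional to $\sqrt{\phi_+\phi_-}$. We have

$$\int\sqrt{\phi_+\phi_-}=1-\{1+o(1)\}\frac{\|\varphi\|_2^2}{2\kappa p_j}.$$

Under $\mathrm E_*$, each summand of $Y_j$ has mean $O(\psi^3)$ and variance $O(\psi^2)$. Since $N_j\psi^2=O(\log n)$, it follows that $\mathrm E_*|Y_j|=O(\sqrt{\log n})$.

By Jensen's inequality and (4.11), each Bayes error is at least $n^{-(1-\epsilon)a-o(1)}$. The probability of finding all the signs is therefore at most $\exp(-n^{\epsilon a-o(1)})+o(1)$, which tends to zero. □

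### 4.4 Proofs of Propositions 2.1–2.3

*Proof of Proposition 2.1.* In (a), let the jump be at $u_0$ and take $b=C_1n^{-1}\log n$. Then $|f_b(u_0+b)-f_b(u_0-b)|$ tends to the size of the jump. This exceeds $C_0\sigma_b=C_0C_1^{-1/2}$ if $C_1$ is large. By (2.1), $\|\tilde\theta-\theta_0\|<2b$ with high probability.

In (b), take $b=C_1(n^{-1}\log n)^{1/(2\lambda+1)}$. Then

$$|f_b(u_0+3b)-f_b(u_0)|\ge\{|c_1|(2^\lambda-1)+o(1)\}b^\lambda.$$

This exceeds $C_0\sigma_b$ if $C_1$ is large, so $\|\tilde\theta-\theta_0\|<3b$ with high probability. □

*Proof of Proposition 2.2.* By Lemma 4.2 and a subsequence argument, there is $c'>0$ such that

$$\inf_{z\in\mathbb R}\mathrm P\big(|z+\Delta(\mathbf X;\vartheta)|\ge c'\|\vartheta-\theta_0\|\big)\ge1/2$$

for all $\vartheta$ close to $\theta_0$. Hence $f_0(u_0)-\mathrm Ef_b(u_0+\Delta(\mathbf X;\vartheta))\ge c\|\vartheta-\theta_0\|^\lambda$ for every $b$. By (4.2) and (4.3), with high probability,

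$$f_0(u_0)-\hat f_b(u_0;\hat\theta)\ge c\|\hat\theta-\theta_0\|^\lambda-C\sigma_b.$$

On the stated range of bandwidths, $\sigma_b=o(n^{-\lambda/2})$ uniformly, because $\lambda<1/2$. The assumption on the limit law finishes the proof. □

*Proof of Proposition 2.3.* By (4.12), $J_n$ contains each of $f_+(u_0)$ and $f_-(u_0)$ with $\mathrm P_0$-probability at least $1-\alpha-o(1)$. It therefore contains both with probability at least $1-2\alpha-o(1)$. Their distance exceeds $2(1-2\epsilon)\psi$, and $\epsilon$ is arbitrary. □

## References

Choquet, G. & Deny, J. (1960). Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris* **250**, 799-801.

Compton, S. & Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Dembo, A. & Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer-Verlag, New York.

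Donoho, D.L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* **99**, 145-170.

Efromovich, S. (2005). Estimation of the density of regression errors. *Ann. Statist.* **33**, 2194-2227.

Freedman, D.A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3**, 100-118.

Hairer, M. & Mattingly, J.C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI*, 109-117, Birkhäuser, Basel.

Ibragimov, I.A. & Has'minskii, R.Z. (1981). *Statistical Estimation: Asymptotic Theory*. Springer-Verlag, New York.

Kabanov, Yu.M., Liptser, R.Sh. & Shiryaev, A.N. (1986). On the variation distance for probability measures defined on a filtered space. *Probab. Theory Related Fields* **71**, 19-35.

Kato, K. (2009). Estimation of the innovation density in nonlinear autoregressive models with applications. Manuscript, Hiroshima University.

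Korostelev, A.P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* **38**, 737-743.

Korostelev, A.P. & Nussbaum, M. (1999). The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. *Bernoulli* **5**, 1099-1118.

Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454-466.

Lepski, O.V. & Serdyukova, N. (2014). Adaptive estimation under single-index constraint in a regression model. *Ann. Statist.* **42**, 1-28.

Liebscher, E. (1999). Estimating the density of the residuals in autoregressive models. *Stat. Inference Stoch. Process.* **2**, 105-117.

Müller, U.U., Schick, A. & Wefelmeyer, W. (2005). Weighted residual-based density estimators for nonlinear autoregressive models. *Statist. Sinica* **15**, 177-195.

Nazarov, F.L. (1994). Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.* **5**, 663-717.

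Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* **22**, 94-116.
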